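# The Fourth-Power Law of $\mathcal{L}_{\mathrm{DMI}}$: Tight Worst-Case Accuracy Bounds for Legal Noise-Robust Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The determinant-based loss $\mathcal{L}_{\mathrm{DMI}}$ of Xu, Cao, Kong and Wang has two attractive properties. It is *legal*: a perfect classifier minimizes it whenever one exists. It is *noise-robust*: invertible instance-independent label noise only shifts it by a constant. Neither property says how accurate its minimizer is when the classes overlap. We answer this question for the population loss, minimized over all classifiers, with accuracy balanced over classes and measured after the best renaming of outputs. For $C$ linearly independent classes with Bayes accuracy $\alpha$, every minimizer has accuracy $\Omega(\alpha^4)$ and error $O(1-\alpha)$, with constants independent of $C$. The exponent four is exact: we construct problems with equal class priors and anchor points on which every minimizer has accuracy $O(\alpha^4+1/C)$. Finally, when class priors are unrestricted, *no legal and noise-robust function of the $C\times C$ joint distribution of outputs and labels improves this worst-case accuracy by more than a constant factor*.

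## 1 Introduction

Most methods for learning with noisy labels either estimate the noise or restrict its pattern. Xu et al. [15] avoid both by using the loss
$$\mathcal{L}_{\mathrm{DMI}}=-\log\left|\det(\text{joint distribution of output and label})\right|.$$
Invertible instance-independent noise adds the same constant to the loss of every classifier, so it does not affect which classifier is selected.

This leaves open whether the selected classifier is good. The main theorem of [15] shows that it is when the true label is a function of the datapoint. In many tasks, especially those with many fine-grained classes, some classes overlap and no perfect classifier exists.

There is a reason for concern in that case. Accuracy is an average over classes, while a determinant behaves like a product. One pair of nearly identical classes makes every classifier's determinant tiny, however well the other classes are separated. Comparing the value of the loss at its minimizer with its value at the Bayes classifier therefore gives no useful accuracy bound in general.

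We show that a guarantee independent of the number of classes $C$ holds nevertheless, and we find its order. For balanced accuracy after the best renaming of outputs,
$$\text{worst-case accuracy of a minimizer of }\mathcal{L}_{\mathrm{DMI}}\ \asymp\ (\text{Bayes accuracy})^4+\frac1C .$$
In particular, the Bayes accuracy needed to guarantee a substantial improvement over guessing is of order $C^{-1/4}$.

One might hope to do better by normalizing the determinant or by regularizing the distribution of the outputs. Several such changes keep both properties proved in [15]. We show that none of them improves the exponent. The same bound holds for every legal and noise-robust function of the joint matrix, with no smoothness assumption, provided that the class priors may be unequal.

In summary, we prove an accuracy guarantee for $\mathcal{L}_{\mathrm{DMI}}$ with overlapping classes, give a matching example, and show that $\mathcal{L}_{\mathrm{DMI}}$ is worst-case optimal in its class up to a constant. All results concern population losses over all classifiers. The constants are large and we have not optimized them.

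## 2 Related Work

Kong [8] introduced determinant based mutual information (DMI) for peer prediction, and Xu et al. [15] turned it into a loss. Kong [9] studied the corresponding clustering problem, proving affine invariance, exact recovery of pure clusters and a linear description of local optima. Olmin and Lindsten [12] described the population minimizers for two classes. In that case, minimizing the loss amounts to maximizing balanced accuracy, whose immunity to label noise was shown by Menon et al. [11].

The closest quantitative work is by Chen et al. [4]. They show that a Gram determinant score approximately preserves the ordering by Hamming error, for roughly balanced data and diagonally dominant reports close to the truth. They also prove a uniqueness theorem for the score. Our guarantee assumes neither diagonal dominance nor small error. To our knowledge, no accuracy bound independent of $C$ was previously known for the minimizer of $\mathcal{L}_{\mathrm{DMI}}$ with arbitrary class overlap.

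Other works study the limits of robustness. Van Rooyen et al. [14] characterize the unhinged loss through robustness to symmetric noise. Bakshi and Maity [2] show that the Bayes classifier is generally not identifiable under unknown noise, and Zhu et al. [16] give minimax bounds for instance-dependent noise. Our example for $\mathcal{L}_{\mathrm{DMI}}$ is of a different kind: it has anchor points, so the Bayes classifier can be recovered, up to class names, by loss correction [13]. Aznag et al. [1] and Kong [10] bound the number of samples needed for unbiased estimation of an information-monotone measure. They do not consider accuracy.

Three of our proof ideas have close relatives. Our normal form for losses uses the fact that a real character of the general linear group depends only on the determinant, and it is in the spirit of the uniqueness theorem in [4]. Testing a product maximizer against a mixture with a competitor is familiar from fair allocation [6]. Bounding a polynomial at a point by its values on a nearby interval is a standard use of the three-circles theorem, as in [3].

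## 3 Preliminaries

### 3.1 Problem settings

There are $C\ge2$ classes. A *problem* consists of priors $\pi_i=\Pr[Y=i]>0$ and class distributions $P_i$ of $X$ given $Y=i$. An *anchor point* of class $i$ is a point with positive mass under $P_i$ and under no other class.

A classifier $h$ maps each datapoint to a probability row vector over $C$ outputs. For a finite signed measure $\nu$, write $\nu(h)=\int h\,d\nu$. The confusion matrix $M(h)$ is the row-stochastic matrix with rows $P_i(h)$. Define
$$\operatorname{acc}(h)=\frac1C\max_{\sigma}\sum_i M(h)_{i\sigma(i)},\qquad \alpha=\max_h\operatorname{acc}(h),$$
where $\sigma$ ranges over permutations. The permutation is needed because the loss ignores the names of the outputs. Always $\operatorname{acc}(h)\ge1/C$. With equal priors, $\alpha$ is the ordinary Bayes accuracy.

We make two assumptions throughout.

**Assumption 3.1 (Noise model of [15]).** The noisy label $\tilde Y$ is independent of $X$ given $Y$, and its row-stochastic transition matrix $T$ is invertible.

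**Assumption 3.2 (Independent classes).** The distributions $P_1,\dots,P_C$ are linearly independent.

Without Assumption 3.2, every classifier has infinite $\mathcal{L}_{\mathrm{DMI}}$.

The joint matrix of output and noisy label is $Q=M(h)^\top\operatorname{diag}(\pi)T$. Hence
$$\mathcal{L}_{\mathrm{DMI}}(h)=-\log|\det M(h)|+\text{constant}.$$
For any joint matrix $Q$, write $p=Q\mathbf 1$ and $q=Q^\top\mathbf 1$ for its output and label marginals. We only consider strictly positive $q$.

**Definition 3.3 (Legal and noise-robust losses).** A *loss* is a function $\mathcal L$ from $C\times C$ joint matrices to $(-\infty,+\infty]$.

- It is *legal* if $\mathcal L(Q)\le\mathcal L(SQ)$ for every invertible $Q$ and column-stochastic $S$, with strict inequality unless $S$ is a permutation matrix.
- It is *noise-robust* if $\mathcal L(QT)=\mathcal L(Q)+a(q,T)$ for every $Q$ and invertible row-stochastic $T$, where $a$ is a real-valued function.

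These are the first two properties in Theorem 4.1 of [15], in matrix form. Indeed, every invertible $Q$ is the joint matrix of a perfect classifier for some priors and noise, and the other classifiers on that problem have the joint matrices $SQ$.

The class contains more than $\mathcal{L}_{\mathrm{DMI}}$. For $0\le\theta<1$ it contains $-\log|\det Q|+\theta\sum_l\log p_l$, set to $+\infty$ on singular $Q$. This loss is legal because $\operatorname{diag}(Sp)^{-1}S\operatorname{diag}(p)$ is stochastic, so its determinant has absolute value at most one.

### 3.2 Occupancy concepts

We need a measure of how far a stochastic matrix is from a permutation. Given a row-stochastic $k\times k$ matrix $S$, throw $k$ independent balls into $k$ bins, with ball $j$ landing in bin $l$ with probability $S_{jl}$. Let $\xi$ be the number of empty bins and define
$$Z(S)=\mathbb E\,\xi .$$
Write $c_l=\sum_jS_{jl}$ for the column sums, $x_+=\max(x,0)$, and $\log_+x=(\log x)_+$.

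**Lemma 3.4 (Properties of $Z$).** Let $Z=Z(S)$.

1. For any fixed set of $s$ bins, the probability that all the other bins are occupied is at most $e^{s-Z}$. Also, $\Pr[\xi\le s]\le2^se^{-Z/2}$.
2. $\sum_l(c_l-1)_+\le Z$ and $\sum_{j,l}S_{jl}(1-S_{jl})\le4Z$.
3. $\displaystyle\max_\sigma\sum_jS_{j\sigma(j)}\ \ge\ \sum_{j,l}\frac{S_{jl}^2}{\max(1,c_l)}\ \ge\ k-5Z$.

In particular, $Z=0$ exactly when $S$ is a permutation matrix.

*Proof.* Let $n_l$ be the number of balls in bin $l$, and let $\zeta_l=\Pr[n_l=0]$, so that $Z=\sum_l\zeta_l$.

(1) Occupancy numbers of independent balls are negatively associated [5]. Thus, for every set $L$ of bins,
$$\Pr[n_l\ge1\text{ for all }l\in L]\le\prod_{l\in L}(1-\zeta_l).$$
The first claim follows. Averaging over all subsets $L$ gives $\mathbb E\,2^{-\xi}\le\prod_l(1-\zeta_l/2)\le e^{-Z/2}$. Markov's inequality gives the second claim.

(2) There are as many balls as bins, so $\xi=\sum_l(n_l-1)_+$. Jensen's inequality gives the first claim.

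For the second, $S_{jl}(1-S_{jl})$ is $1-S_{jl}$ times the probability that ball $j$ lands in bin $l$. Split this event according to whether another ball also lands there. Summing over $j$ gives
$$\sum_jS_{jl}(1-S_{jl})\le\mathbb E[n_l1_{n_l\ge2}]+\zeta_lc_l\le2\,\mathbb E(n_l-1)_++\zeta_l+(c_l-1)_+ .$$
Now sum over $l$.

(3) The matrix with entries $S_{jl}/\max(1,c_l)$ is doubly substochastic. It is therefore entrywise at most a convex combination of permutation matrices, which gives the first inequality. For the second, use (2) and
$$k-\sum_{j,l}\frac{S_{jl}^2}{\max(1,c_l)}\le\sum_{j,l}S_{jl}(1-S_{jl})+\sum_l(c_l-1)_+ .\qquad\blacksquare$$

## 4 The Fourth-Power Law

### 4.1 Result overview

**Theorem 4.1 (Main Theorem).** There is a universal constant $K$ such that, for every $C\ge2$ and under Assumptions 3.1 and 3.2, the fourth power is

**guaranteed:** if $\mathcal{L}_{\mathrm{DMI}}(h)$ is within $\delta C$ of its infimum over all classifiers, where $\delta\ge0$, then
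$$\operatorname{acc}(h)\ge\frac{e^{-4\delta/\alpha}\alpha^4}{K}\qquad\text{and}\qquad1-\operatorname{acc}(h)\le K(1-\alpha+\delta);$$

**tight:** for every $\alpha_0\in(0,1]$ there is a problem on a finite domain, with equal priors, an anchor point for every class and $\alpha\ge\alpha_0$, on which every minimizer of $\mathcal{L}_{\mathrm{DMI}}$ satisfies
$$\operatorname{acc}(h)\le K\left(\alpha_0^4+1/C\right);\tag{1}$$

**unimprovable:** for every legal and noise-robust loss and every $\alpha_0\in(0,1]$, there are a number $\gamma>0$ and a problem on a finite domain, with possibly unequal priors and $\alpha\ge\alpha_0$, on which every classifier whose loss is within $\gamma$ of the infimum satisfies (1).

The last two statements hold for every invertible $T$, including $T=I$.

Here is an informal explanation of the exponent. In our example, the domain is divided into $C$ clusters. A fraction of about $1/m$ of the classes have disjoint supports, so $\alpha\gtrsim1/m$. Each of these classes is spread over $mD$ clusters, and each such cluster is shared by $D$ of them. The classifier that reports the cluster gets accuracy about $1/(m^2D)$ from these classes.

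Moving a fraction $t$ of one class to a single output costs about $tm$ in log-determinant and gains at most about $t\sqrt D$. So the loss prefers the clusters until $D\approx m^2$, where the accuracy is about $m^{-4}$.

We prove the guarantee next and construct the examples in Section 5.

### 4.2 Theoretical justification

Let $h$ be as in the first part of the theorem. Put $M=M(h)$ and $\beta=\operatorname{acc}(h)$. Then $M$ is invertible and
$$|\det M(h')|\le e^{\delta C}|\det M|\quad\text{for every classifier }h'.\tag{2}$$
Let $h^*$ be a Bayes classifier, with outputs named so that $M^*=M(h^*)$ has trace $\alpha C$.

*Proof of the accuracy guarantee.* Define
$$N=M^{-1}M^*,\qquad N'=N-\mathbf 1e_C^\top N .$$
Then $N\mathbf 1=\mathbf 1$, and the last row of $N'$ is zero. The matrix $MN'=M^*-\mathbf 1e_C^\top N$ annihilates $\mathbf 1$ and agrees with $M^*$ modulo $\mathbf 1$. Its eigenvalues $\lambda_1,\dots,\lambda_C$, ordered by decreasing modulus, therefore satisfy
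$$|\lambda_r|\le1,\qquad\sum_r\lambda_r=\alpha C-1.\tag{3}$$
We show that they decay quadratically in $r$.

**Step 1: minors of $N'$.** Fix $J\subseteq[C-1]$ with $|J|=r\ge1$, and let $N'_J$ consist of the rows in $J$. Let $W$ be a nonnegative $C\times r$ matrix, with columns indexed by $J$ and row sums at most one. Extend it to a stochastic $C\times C$ matrix $\hat W$ by putting the remaining mass in column $C$.

The classifier $(1-t)h+t\,h^*\hat W$ has confusion matrix $M\big((1-t)I+tN\hat W\big)$, and
$$\det\big((1-t)I+tN\hat W\big)=(1-t)^{C-r-1}\det\big((1-t)I_r+tN'_JW\big).$$
To see this, expand along the columns outside $J\cup\{C\}$. The remaining principal submatrix has row sums one. Replace its last column by $\mathbf 1$ and subtract its last row from the others.

Take $t=r/C$, so that $(1-t)^{-(C-r-1)}\le e^r$. By (2),
$$\left|\det\big((1-t)I_r+tN'_JW\operatorname{diag}(s)\big)\right|\le e^{\delta C+r}\quad\text{for all }s\in\{0,1\}^r .$$
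This determinant is affine in each coordinate of $s$. Its top coefficient, $t^r\det(N'_JW)$, is an alternating sum of these $2^r$ values. Hence
$$|\det(N'_JW)|\le e^{\delta C}(2eC/r)^r .$$

Now let $G$ be a random $C\times r$ matrix with independent rows, each uniform on $\{\pm e_1,\dots,\pm e_r\}$. Splitting each column into its positive and negative parts gives $|\det(N'_JG)|\le e^{\delta C}(4eC/r)^r$. On the other hand, Cauchy–Binet gives
$$\mathbb E\det(N'_JG)^2=\frac{r!}{r^r}\det(N'_JN_J'^\top),$$
because the random signs cancel the cross terms. Therefore
$$\det(N'_JN_J'^\top)\le e^{2\delta C}\big(16e^3(C/r)^2\big)^r.\tag{4}$$
This also holds when $C\in J$, since the left side is then zero.

**Step 2: eigenvalues.** Let $c_l$ be the column sums of $M$, and put $\Lambda=\operatorname{diag}(\max(1,c_l))$. Then $\operatorname{tr}\Lambda\le2C$. Write $s_i(\cdot)$ for singular values in decreasing order. Lemma 3.4(3) gives $\|M\Lambda^{-1/2}\|_F^2\le\beta C$, so
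$$\prod_{i\le r}s_i(M\Lambda^{-1/2})^2\le(\beta C/r)^r .$$
Next, $\sum_{|J|=r}\prod_{j\in J}\Lambda_{jj}\le(2C)^r/r!\le(2eC/r)^r$. With (4), this gives
$$\prod_{i\le r}s_i(\Lambda^{1/2}N')^2\le\sum_{|J|=r}\Big(\prod_{j\in J}\Lambda_{jj}\Big)\det(N'_JN_J'^\top)\le e^{2\delta C}\big(32e^4(C/r)^3\big)^r .$$
The inequalities of Weyl and Horn [7, §3.3] state that $\prod_{i\le r}|\lambda_i(AB)|\le\prod_{i\le r}s_i(A)s_i(B)$ for square matrices $A$ and $B$. Consequently,
$$|\lambda_r|\le42\,e^{\delta C/r}\sqrt\beta\,(C/r)^2.\tag{5}$$

**Step 3: the trace.** If $\alpha C<8$, then $\beta\ge1/C>\alpha/8$ and we are done. Otherwise let $\rho=\lceil\alpha C/2\rceil$. Use (3) for $r\le\rho$ and (5) for $r>\rho$ to obtain
$$\frac{\alpha C}{4}\le\alpha C-1-\rho\le42\,e^{\delta C/\rho}\sqrt\beta\,\frac{C^2}{\rho}\le84\,e^{2\delta/\alpha}\sqrt\beta\,\frac C\alpha .$$
Thus $\beta\ge e^{-4\delta/\alpha}\alpha^4/336^2$. $\blacksquare$

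*Proof of the error guarantee.* Put $\mathcal E=(1-\alpha)C$ and $\Gamma=(1-\beta)C$. Let $\mathcal I=\{i:M^*_{ii}\ge3/4\}$ and $k=C-|\mathcal I|$, so that $k\le4\mathcal E$. If $\mathcal I$ is empty, then $\Gamma\le4\mathcal E$. Assume that it is nonempty.

**Step 1: separating the hard classes.** Obtain $h^\circ$ from $h^*$ by redirecting all outputs outside $\mathcal I$ to one output in $\mathcal I$. The matrix $A=M(h^\circ)_{\mathcal I,\mathcal I}$ is stochastic and has $A_{ii}\ge M^*_{ii}$. Ostrowski's inequality for diagonally dominant matrices gives
$$|\det A|\ge\prod_{i\in\mathcal I}\Big(A_{ii}-\sum_{l\ne i}A_{il}\Big)=\prod_{i\in\mathcal I}(2A_{ii}-1)\ge e^{-4\mathcal E}.$$
For each $i\notin\mathcal I$, subtract from $P_i$ a linear combination of $(P_j)_{j\in\mathcal I}$ so that the result $\nu_i$ satisfies $\nu_i(h^\circ)=0$. These row operations do not change the determinant of any confusion matrix.

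Let $G$ be the $k\times C$ matrix with rows $\nu_i(h)$. Let $g>0$ be the largest absolute value of a $k\times k$ minor of $G$, with $g=1$ if $k=0$. For a complex $|\mathcal I|\times C$ matrix $U$, define
$$\varphi(U)=\frac1g\det\begin{pmatrix}U\\G\end{pmatrix}.$$
Expanding along the rows of $U$ gives
$$|\varphi(U)|\le\sum_{\sigma:\mathcal I\to[C]\text{ injective}}\ \prod_{i\in\mathcal I}|U_{i\sigma(i)}|\le\prod_{i\in\mathcal I}\|U_i\|_1.\tag{6}$$
For $U=M_{\mathcal I}$, the middle expression is the probability that the balls in $\mathcal I$ land in distinct bins. That event leaves at most $k$ bins empty. Lemma 3.4 gives $Z(M)\ge\Gamma/5$, and hence
$$|\varphi(M_{\mathcal I})|\le2^ke^{-\Gamma/10}.\tag{7}$$

**Step 2: a path of classifiers.** Let $\Pi$ be the $0$–$1$ matrix of a bijection from $\mathcal I$ to the columns outside a largest minor of $G$. We can choose it to agree with an optimal permutation for $M$ on all but at most $k$ rows. Then
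$$\sum_{i\in\mathcal I}\|M_i-(A\Pi)_i\|_1\le B:=2(\Gamma+k+\mathcal E).$$
Consider the polynomial $F(t)=\varphi\big(tM_{\mathcal I}+(1-t)A\Pi\big)$. It has three properties.

- $|F(0)|=|\det A|\ge e^{-4\mathcal E}$.
- By (6), $|F(t)|\le e^{B|t|}$ for all complex $t$.
- For $0<t\le1$, the classifier $th+(1-t)h^\circ\Pi$ has determinant $\pm gt^kF(t)$. So (2) and (7) give $|F(t)|\le(2/t)^ke^{\delta C-\Gamma/10}$.

**Step 3: three circles.** Put $\omega=1/100$ and
$$t(z)=\frac{\cosh\omega+(z+z^{-1})/2}{\cosh\omega+1}.$$
On $|z|=1$ we have $t(z)\in[\tanh^2(\omega/2),1]$, so $\log(2/t(z))\le12$. On $|z|=e$ we have $|t(z)|\le2$. Finally, $t(-e^\omega)=0$. Hadamard's three-circles theorem, applied to $F(t(z))$, yields
$$-4\mathcal E\le0.99\,(12k+\delta C-\Gamma/10)+0.02\,B .$$
Since $k\le4\mathcal E$, it follows that $\Gamma\le900(\mathcal E+\delta C)$. $\blacksquare$

## 5 Examples

### 5.1 A Hadamard construction

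Fix an integer $m\ge87$. Let $d=2^s-1$ be the largest number of this form with $87\sqrt d\le m$, and put $D=(d+1)/2$. Maximality gives $4D>(m/87)^2$.

A *block* is the set
$$\{(i,y,t):\ i,y\in\mathbb F_2^s\setminus\{0\},\ \langle i,y\rangle=1,\ t\in[m]\}.$$
Fixing $(y,t)$ gives a *cluster* of $D$ points. Fixing $i$ gives a set of $mD$ points, and the uniform distribution $P_i$ on that set is a *signal class*. A block has $dm$ clusters and $d$ signal classes.

Take $b\ge1$ disjoint blocks and add singleton clusters until there are $k\ge bdm$ clusters in total. There are $r=bd\le k/m$ signal classes, with disjoint supports. Let $U_j$ be the uniform distribution on cluster $j$, and let $\bar U=\frac1k\sum_jU_j$. The *cluster classifier* outputs the cluster of its input.

Define an $r\times k$ matrix $A$ by $A_{ij}=P_i(\text{cluster }j)$. Define a $k\times r$ matrix $R$ by $R_{ji}=-(-1)^{\langle i,y\rangle}$ when $i$ and $j=(y,t)$ belong to the same block, and $R_{ji}=0$ otherwise. Every row of $R$ has Euclidean norm at most $\sqrt d$. For distinct nonzero $i$ and $i'$, the bit $\langle i',y\rangle$ is balanced on $\{y:\langle i,y\rangle=1\}$. Hence $AR=I_r$.

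Now define signed measures
$$g_j=U_j+\sum_iR_{ji}\Big(P_i-\sum_lA_{il}U_l\Big),\qquad V=\operatorname{span}(g_1,\dots,g_k).$$
The space $V$ has the following properties.

- It has dimension $k$, since $g_j$ gives mass one to cluster $j$ and mass zero to every other cluster.
- It contains every signal class, since $AR=I_r$ implies $\sum_jA_{ij}g_j=P_i$.
- It contains $\bar U$. Indeed, every column of $R$ sums to $m$, and $\sum_iP_i=\sum_{i,l}A_{il}U_l$, so $\sum_jg_j=k\bar U$.

Since $\bar U$ is strictly positive, for any $\varepsilon>0$ we can complete the signal classes to a basis of $V$ using probability distributions within $\ell_1$ distance $\varepsilon$ of $\bar U$. We call these *background classes*.

For a classifier $h$, let $g(h)$ and $S(h)$ have rows $g_j(h)$ and $U_j(h)$. With the signal and background classes as class distributions, $|\det M(h)|$ is a fixed positive multiple of $|\det g(h)|$.

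**Lemma 5.1 (The clusters are optimal).** Let $h$ have $k$ outputs, and let $Z=Z(S(h))$. Then
$$|\det g(h)|\le e^{-Z/2}.\tag{8}$$
Moreover, for every injection $\sigma$ from signal classes to outputs,
$$\sum_iP_i(h)_{\sigma(i)}\le\frac{31000\,k}{m^4}+\frac{9Z}{m}.\tag{9}$$
In particular, the cluster classifier, for which $g(h)=I$, is the unique maximizer of $|\det g(h)|$ up to renaming outputs.

*Proof.* Write $S=S(h)$, and let $E$ have rows $E_i=P_i(h)-(AS)_i$. Then $g(h)=S+RE$.

We first bound $E$. Its row $E_i$ is the average of $h(x)-S_{j(x)}$ over the $mD$ points of class $i$, where $j(x)$ is the cluster of $x$. A $[0,1]$-valued variable with mean $u$ has mean absolute deviation at most $2u(1-u)$. Applying this within each cluster and using Lemma 3.4(2) gives
$$\sum_i\|E_i\|_1\le\frac2m\sum_{j,l}S_{jl}(1-S_{jl})\le\frac{8Z}m.\tag{10}$$

Next, expand
$$\det(S+RE)=\det\begin{pmatrix}S&-R\\E&I_r\end{pmatrix}$$
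along the last $r$ rows. The terms are indexed by a set $\mathcal I$ of signal classes and an injection $\iota:\mathcal I\to[k]$. If $J$ is the image of $\iota$, the corresponding term is
$$\pm\prod_{i\in\mathcal I}E_{i\iota(i)}\cdot\det\big(S_{\cdot,J^c}\ \ R_{\cdot,\mathcal I}\big).$$

By multilinearity in the rows, the last determinant is the expectation of the determinant obtained by replacing each $S_j$ with the indicator vector of the bin of ball $j$. This random determinant vanishes unless every bin in $J^c$ is occupied. By Lemma 3.4(1), that event has probability at most $e^{|\mathcal I|-Z}$.

On that event, choose one ball in each bin of $J^c$ and subtract its row from the rows of the other balls in that bin. Expanding along the columns in $J^c$ leaves a determinant of order $|\mathcal I|$. Each of its rows is a row of $R_{\cdot,\mathcal I}$ or a difference of two such rows. Hadamard's inequality bounds its absolute value by $(2\sqrt d)^{|\mathcal I|}$.

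Summing all terms and using (10),
$$|\det g(h)|\le e^{-Z}\prod_i\big(1+2e\sqrt d\,\|E_i\|_1\big)\le\exp\Big(-Z+\frac{16e\sqrt d}{m}Z\Big).$$
Since $32e<87$, this proves (8).

For (9), let $c_l$ be the column sums of $S$, so that $(AS)_{il}\le c_l/(mD)$. By Lemma 3.4(2) and (10),
$$\sum_iP_i(h)_{\sigma(i)}\le\frac{r+Z}{mD}+\frac{8Z}m .$$
Now use $r\le k/m$ and $4D>(m/87)^2$. $\blacksquare$

### 5.2 The example for $\mathcal{L}_{\mathrm{DMI}}$

Both remaining parts of Theorem 4.1 use
$$m=\left\lfloor\frac{1}{4\max(\alpha_0,C^{-1/4})}\right\rfloor .$$
If $m<87$, the right side of (1) exceeds one for a large enough universal $K$. A problem with one private point per class and equal priors then suffices. So assume $m\ge87$. We have
$$m\le C^{1/4}/4,\qquad\frac1{4m}\ge\alpha_0,\qquad m^{-4}\le8^4(\alpha_0^4+1/C).\tag{11}$$
For $k\ge C/2$ clusters we use $b=\lfloor k/(dm)\rfloor$ blocks. Since $dm\le m^3\le k$, this gives $r\ge k/(2m)$.

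*Proof of tightness.* Use the construction with $k=C$ and equal priors. The signal classes have disjoint supports, so $\alpha\ge r/C\ge1/(2m)$.

Under any permutation of the outputs, the background classes contribute at most $1+C\varepsilon$ to $C\operatorname{acc}(h)$, because the coordinates of $\bar U(h)$ sum to one. Lemma 5.1 therefore gives, for every $h$,
$$\operatorname{acc}(h)\le\frac{31000}{m^4}+\frac1C+\varepsilon+\frac{18}{mC}\log\frac1{|\det g(h)|}.\tag{12}$$
The last term is zero at every minimizer.

To add anchor points, replace each class $P_i$ by $(1-\kappa)P_i+\kappa\delta_{z_i}$, where the $z_i$ are new points. The signal classes still have disjoint supports. As $\kappa\to0$, confusion matrices converge to the unperturbed ones uniformly over classifiers. So every minimizer of the perturbed loss has $|\det g(h)|\ge1-o(1)$ on the old domain. For small enough $\kappa$, its accuracy is at most $31000/m^4+1/C+2\varepsilon$. Take $\varepsilon\le1/C$ and apply (11). $\blacksquare$

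The failure in this example is due to the loss. The noisy posterior at $z_i$ is row $i$ of $T$, and all noisy posteriors lie in the convex hull of these rows. Thus the noisy distribution determines $T$, and hence a Bayes classifier, up to class names.

The example also locates the threshold for beating guessing. If $\alpha C^{1/4}\to\infty$, the guarantee gives $C\operatorname{acc}(h)\to\infty$ for every minimizer. If $\alpha_0C^{1/4}\to0$, repeat the proof with $m=\lfloor\min(1/(4\alpha_0),C^{1/3})\rfloor$ and $\varepsilon=C^{-2}$. This gives problems with $\alpha\ge\alpha_0$ on which every minimizer has accuracy $(1+o(1))/C$.

### 5.3 Examples for every legal and noise-robust loss

We use two lemmas, proved in Appendix A. The first shows that the only freedom in such a loss is a regularizer of the output marginal.

**Lemma 5.2 (Normal form).** Every legal and noise-robust loss is $+\infty$ on singular matrices. On invertible matrices it has the form
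$$\mathcal L(Q)=c\big(-\log|\det Q|+f(p)\big)+\psi(q),$$
where $c>0$, the function $f$ is symmetric, and
$$f(p)-f(p')\le\sum_l\log_+\frac{p_l}{p'_l}\tag{13}$$
for all strictly positive probability vectors $p$ and $p'$.

The regularizer can be unbounded, and it can cancel the slack in (8). We handle this by choosing the class priors. The second lemma says that suitable priors make the loss act like a determinant on $k$ of the classes and ignore the bulk of the others. Here $n=C-1$, and classes and outputs are numbered $0,\dots,n$.

**Lemma 5.3 (Reduction).** For every legal and noise-robust loss there is $k\in\{0,\dots,n\}$ with the following property.

Let $B_1,\dots,B_n$ be distributions on a finite set $\mathcal X_1$, and let $B(h)$ have rows $B_1(h),\dots,B_k(h)$. Let $h_1:\mathcal X_1\to[k]$ be a deterministic classifier with $\Delta=|\det B(h_1)|>0$. If $k=0$, take $h_1\equiv0$ and $\Delta=1$.

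Then there are tolerances $\gamma_\tau>0$ and a sequence of problems, indexed by $\tau\to\infty$, on the domain $\mathcal X_1\cup\{o,z_{k+1},\dots,z_n\}$, with
$$P_i=B_i\quad(1\le i\le k),\qquad P_i=\Big(1-\frac1C\Big)B_i+\frac1C\delta_{z_i}\quad(k<i\le n).$$
Suppose that each $h_\tau$ has loss within $\gamma_\tau$ of the infimum on problem $\tau$. After renaming outputs and passing to a subsequence, $h_\tau$ converges on $\mathcal X_1$ to a classifier $\bar h$ that uses only the outputs $0,\dots,k$ and satisfies
$$\left|\det\begin{pmatrix}w\\B(\bar h)\end{pmatrix}\right|\ge\Delta\quad\text{for some row vector }w\in[0,1]^{k+1}.\tag{14}$$

*Proof of unimprovability.* Let $k$ be given by Lemma 5.3. Class $0$ contributes at most one to $C\operatorname{acc}(h_\tau)$, and the points $z_i$ together contribute at most one. So, along the subsequence in the lemma,
$$\limsup_\tau\ C\operatorname{acc}(h_\tau)\le2+\max_\sigma\sum_{i=1}^nB_i(\bar h)_{\sigma(i)},\tag{15}$$
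where $\sigma$ ranges over injections into $\{0,\dots,n\}$. We choose the $B_i$ according to the size of $k$.

**Case 1: $k\ge C/2$.** Use the Hadamard construction with $k$ clusters and $\varepsilon=1/C$. Let $B_1,\dots,B_k$ be its classes, let $B_i=\bar U$ for $i>k$, and let $h_1$ be the cluster classifier. Every problem in the sequence has $\alpha\ge r/C\ge1/(4m)\ge\alpha_0$.

Change basis from $B$ to $g$ in (14) and expand along $w$. For some output $l$, the minor of $g(\bar h)$ omitting column $l$ has absolute value at least $1/C$.

Add one more singleton cluster to the construction and let $\bar h$ send it to $l$. Lemma 5.1 now applies with $k+1$ clusters, and (8) gives $Z\le2\log C$. By (9), the signal classes contribute at most $31000\,C/m^4+18(\log C)/m$ to (15). The other $B_i$ are within $1/C$ of $\bar U$ and contribute at most two in total. Finally, since $m\le C^{1/4}$,
$$\frac{\log C}m\le\frac{2C^{1/4}}m\le\frac{2C}{m^4}.$$
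So the right side of (15) is at most $4+31036\,C/m^4$.

**Case 2: $k<C/2$.** Let $\mathcal X_1$ contain distinct points $y_{k+1},\dots,y_n$, and put $B_i=\delta_{y_i}$ for $i>k$. The corresponding classes have disjoint supports, so $\alpha\ge(n-k)/C\ge1/4\ge\alpha_0$. If $k=0$, then $\bar h$ is constant and the right side of (15) is at most three.

If $k\ge1$, make all the $y_i$ one cluster and add $k-1$ singleton clusters. Let $U_j$ be uniform on cluster $j$, and let $h_1$ be the cluster classifier. Choose distributions $B_1,\dots,B_k$ that form a basis of $\operatorname{span}(U_1,\dots,U_k)$ and lie within $\ell_1$ distance $1/C$ of the average of the $U_j$.

Let $S$ be the $k\times(k+1)$ stochastic matrix with rows $U_j(\bar h)$, and let $x$ be its vector of signed maximal minors. Then $Sx=0$, and (14) says that $|\langle w,x\rangle|\ge1$. Also $\|x\|_1\le1$. Indeed, each minor is bounded by the corresponding permanent, and these permanents sum to the probability that $k$ independent balls land in distinct bins.

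As $w\in[0,1]^{k+1}$, the nonzero entries of $x$ must have one sign and $\|x\|_1=1$. Since $S\ge0$ and $Sx=0$, the matrix $S$ has a zero column. Its other columns form a stochastic matrix with determinant $\pm1$, which is a permutation matrix.

Hence $\bar h$ sends all the $y_i$ to one output. The classes $i>k$ contribute at most one to (15), and the classes $1,\dots,k$ contribute at most two. So the right side of (15) is at most five.

**Conclusion.** In either case, suppose that every problem in the sequence had a classifier within $\gamma_\tau$ of the infimum with $C\operatorname{acc}>6+31036\,C/m^4$. These classifiers would contradict (15). Some problem therefore has no such classifier, and (11) gives (1). $\blacksquare$

## 6 Conclusion and Discussion

We have determined, up to universal constants, the worst-case balanced accuracy of population minimizers of $\mathcal{L}_{\mathrm{DMI}}$. Their error is within a constant factor of the Bayes error, but their accuracy can fall to the fourth power of the Bayes accuracy. Over problems with arbitrary priors, a better exponent requires giving up legality, giving up the constant shift under noise, or using more information than the $C\times C$ joint matrix.

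The results have limits. The examples need many classes and a small Bayes accuracy, and many of their classes are nearly identical. The bound for general losses uses very unequal priors, and we do not know whether a regularizer can improve the exponent when the priors are known to be equal. We have not considered finite samples, restricted model classes or local minima.

## A Other Proofs

### A.1 Proof of Lemma 5.2

Let $\bar q=\mathbf 1/C$ and $H=\mathbf 1^\perp$. Identify matrices with zero row and column sums with operators on $H$, whose identity is $I_H=I-\mathbf 1\bar q^\top$. Every joint matrix has the form $Q=pq^\top+G$ for such an operator $G$. The factorization
$$Q=\big(I+(p-\bar q)\mathbf 1^\top\big)\big(\bar q\bar q^\top+G\big)\big(I+\mathbf 1(q-\bar q)^\top\big)$$
shows that $\det Q=\det_H(G)/C$. The strict inequality in legality shows that $\mathcal L$ is finite on invertible matrices.

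**Uniform label marginal.** Call $B\in GL(H)$ *small* if its operator norm is less than $1/C$. Then $T_B=\mathbf 1\bar q^\top+B$ is invertible and stochastic, and
$$(p\bar q^\top+G)T_B=p\bar q^\top+GB .$$
So $a(B):=a(\bar q,T_B)$ satisfies $a(BB')=a(B)+a(B')$ for small $B$ and $B'$.

It follows that $\bar a(B)=a(\varepsilon B)-a(\varepsilon I_H)$ does not depend on the sufficiently small $\varepsilon>0$. This defines a homomorphism $GL(H)\to\mathbb R$ extending $a$. The commutator subgroup of $GL(H)$ is $SL(H)$, and $\mathbb R$ has no torsion. Hence $\bar a(B)=-\chi(\log|\det_HB|)$ for an additive function $\chi$.

For invertible $G$, apply the noise with $B=\varepsilon G^{-1}$. This gives
$$\mathcal L(p\bar q^\top+G)-\bar a(G)=\mathcal L(p\bar q^\top+\varepsilon I_H)-\bar a(\varepsilon I_H)$$
for all sufficiently small $\varepsilon$. Thus the left side depends only on $p$.

For $0<t<1$, the column-stochastic matrix $(1-t)I+tp\mathbf 1^\top$ preserves $p$ and multiplies $G$ by $1-t$. Legality then shows that $\chi(x)<0$ for all $x<0$. A monotone additive function is linear, so $\chi(x)=cx$ with $c>0$. This proves the formula when $q=\bar q$.

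**General label marginal.** For a small $\varepsilon\le C^{-2}$ depending only on $q$, the matrix
$$T=\mathbf 1\bar q^\top+\varepsilon(I-\mathbf 1q^\top)I_H$$
is invertible and stochastic. It maps $pq^\top+G$ to $p\bar q^\top+\varepsilon G$. Noise-robustness now gives the formula for every $q$.

**Singular matrices.** Suppose that $G$ is singular on $H$, and let $\Pi$ be the orthogonal projection onto its row space. Since $|G_{jl}|\le p_j$, the matrix $S=p\mathbf 1^\top+\varepsilon C^2G$ is column-stochastic. For $0<t\le1$,
$$Q_t=\bar q\bar q^\top+C^{-2}\big(\Pi+t(I_H-\Pi)\big)$$
is an invertible joint matrix with uniform marginals, and $SQ_t=p\bar q^\top+\varepsilon G=QT$. Hence $\mathcal L(QT)\ge\mathcal L(Q_t)\to+\infty$ as $t\to0$. Therefore $\mathcal L(Q)=+\infty$.

**The regularizer.** Applying legality to a permutation and to its inverse shows that $f$ is symmetric.

Given $p$ and $p'$, let $S$ keep the fraction $\min(1,p'_l/p_l)$ of coordinate $l$ and send the rest to the coordinates that must grow, so that $Sp=p'$. After reordering, $S$ is triangular, with determinant $\prod_l\min(1,p'_l/p_l)$. Legality at $Q=\operatorname{diag}(p)$ gives (13). $\blacksquare$

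### A.2 Proof of Lemma 5.3

**Step 1: choosing two scales.** Fix an integer $\tau\ge2C$. For $0<v\le u\le\tau^{-2}$ and $0\le k\le n$, define
$$p^k(u)=\big(1-ku-(n-k)v,\ \underbrace{u,\dots,u}_{k},\ \underbrace{v,\dots,v}_{n-k}\big).$$
Put $\varepsilon=1/(C\tau\log\tau)$. For fixed $v$, choose $(k,u)$ to minimize
$$f(p^k(u))-(k+1)\varepsilon\log(u/v).$$
A minimizer exists because (13) makes $f$ continuous.

The vector $p^0$ does not depend on $u$, and (13) gives $f(p^k(u))\ge f(p^0)-1$. Comparison with $(0,\tau^{-2})$ therefore yields
$$C\varepsilon\log(u/v)\ge\varepsilon\log(\tau^{-2}/v)-1 .$$
By choosing $v$ small enough, we ensure that $u/v\ge\tau$ and $\varepsilon\log(u/v)\ge\tau+1$. Comparison with $(k,u/\tau)$ and $(k+1,u/\tau)$ then gives
$$f(p^k(u/\tau))\ge f(p^k(u))-1/\tau,\tag{16}$$
$$f(p^{k+1}(u/\tau))\ge f(p^k(u))+\tau\qquad\text{if }k<n.\tag{17}$$
Restrict to a sequence $\tau\to\infty$ on which $k$ is constant. This is the $k$ in the lemma. Below, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, and their constants may depend on $C$, the $B_i$ and $h_1$.

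**Step 2: the problems.** Fix a strictly positive measure $\rho$ on $\mathcal X_1$ that gives mass one to each cell of $h_1$. Let $\mu$ be the probability measure that equals $u\rho$ on $\mathcal X_1$, gives mass $v$ to each $z_i$, and puts the remaining mass on $o$.

Give each class $i\ge1$ the prior $\eta$, and set
$$P_0=\frac{\mu-\eta\sum_{i\ge1}P_i}{1-n\eta}.$$
For small $\eta>0$ this is a probability distribution, and the marginal of $X$ is $\mu$. The classes are linearly independent, because only $P_0$ charges $o$, the points $z_i$ separate the classes $i>k$, and $\Delta>0$.

Let $N(h)$ have rows $\mu(h),P_1(h),\dots,P_n(h)$. By Lemma 5.2 and row operations, the loss equals $c\,\ell(h)$ plus a constant, where
$$\ell(h)=-\log|\det N(h)|+f(\mu(h)).$$
Let $h^0$ agree with $h_1$ on $\mathcal X_1$, send $o$ to $0$, and send $z_i$ to $i$. Its output marginal is $p^k(u)$, and $N(h^0)$ is block triangular in the limit. Therefore
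$$\ell(h^0)=-\log\big(\Delta C^{-(n-k)}\big)+f(p^k(u))+o(1).$$
Take $\gamma_\tau=c/\tau$. Any $h=h_\tau$ as in the lemma satisfies $\ell(h)\le\ell(h^0)+1/\tau$. Write $N=N(h)$ and $p=\mu(h)$. By the symmetry of $f$, we may rename outputs so that $p_0\ge\dots\ge p_n>0$.

**Step 3: exactly $k+1$ outputs are large.** Let $(s_0,\dots,s_n)=(1,u,\dots,u,v,\dots,v)$, with $k$ entries equal to $u$. The measure in row $i$ of $N$ is pointwise $O(\mu/s_i)$. Hence $N_{il}=O(\min(1,p_l/s_i))$.

Both $p$ and $s$ are nonincreasing, and $x\mapsto\min(0,x)$ is concave. Swapping inverted pairs shows that $\prod_i\min(1,p_{\sigma(i)}/s_i)$ is largest at the identity permutation. Thus
$$-\log|\det N|\ge\sum_l\log_+(s_l/p_l)-O(1).\tag{18}$$

Apply (13) to $p^k(u/\tau)$ and $p$. Together with (16) and (18), this gives
$$\ell(h)-\ell(h^0)\ge\sum_{l=1}^k\Big(\log_+\frac u{p_l}-\log_+\frac u{\tau p_l}\Big)-O(1).$$
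Each summand is nonnegative, and it equals $\log\tau$ if $p_l<u/\tau$. So $p_k\ge u/\tau$ for large $\tau$. When $k=0$, this is immediate from $p_0\ge1/C$.

Suppose that $k<n$ and $p_{k+1}\ge u/\tau$. Apply (13) to $p^{k+1}(u/\tau)$ and $p$. With (17) and (18), this gives $\ell(h)-\ell(h^0)\ge\tau-O(1)$, which is impossible for large $\tau$. Hence $p_l<u/\tau$ for all $l>k$.

**Step 4: passing to the limit.** For $l>k$, put $\theta_l=\min(1,p_l/v)$. By Step 3, (13) and (16),
$$f(p)\ge f(p^k(u))+\log\Big(p_0\prod_{l>k}\theta_l\Big)-\frac1\tau .$$
Therefore
$$\frac{|\det N|}{p_0\prod_{l>k}\theta_l}\ge\Delta C^{-(n-k)}-o(1).\tag{19}$$

Divide column $l$ of $N$ by $\theta_l$ for each $l>k$. For such $l$ we have $p_l/\theta_l=\max(p_l,v)\le u/\tau$. So, for $x\in\mathcal X_1$,
$$\frac{h(x)_l}{\theta_l}\le\frac{p_l}{\theta_l\,u\rho(x)}=O(1/\tau).\tag{20}$$
Also $h(z_i)_l\le\theta_l$. Thus the rescaled matrix has bounded entries. Its block with rows $0,\dots,k$ and columns $k+1,\dots,n$ tends to zero. Its lower right block is $C^{-1}\Theta+o(1)$, where $\Theta_{il}=h(z_i)_l/\theta_l$.

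We claim that $|\det\Theta|\le1$. Since $\sum_ih(z_i)_l\le p_l/v$, every column of $\Theta$ with $\theta_l<1$ has $\ell_1$ norm at most one. Expanding along these columns leaves minors of the substochastic matrix $(h(z_i)_l)$, each of absolute value at most one. This proves the claim.

Let $N_0$ be the upper left $(k+1)\times(k+1)$ block of $N$. Since $p_0\ge1/C$, inequality (19) now gives
$$|\det N_0|/p_0\ge\Delta-o(1).$$
Pass to a subsequence on which $h$ converges on $\mathcal X_1$ to some $\bar h$, and $(p_0,\dots,p_k)/p_0$ converges to some $w\in[0,1]^{k+1}$. By (20), $\bar h$ uses only the outputs $0,\dots,k$. The last inequality becomes (14). $\blacksquare$
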